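# Pursuit-Evasion Among Small Obstacles in a Polygonal Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the turn-based lion and man game, with unit steps and full information, in a simple polygon containing disjoint polygonal obstacles. We ask how small the obstacles can be and still protect the evader.

Let $\ell_1,\dots,\ell_h$ be the perimeters of the obstacles. We prove that one pursuer wins if $\sum \ell_i\le 1/100$, and that two pursuers win if $\sum \ell_i^2\le c$, where $c>0$ is an absolute constant. Neither result restricts the size or shape of the outer polygon, or the number, shape or separation of the obstacles.

Both exponents are best possible. The threshold perimeter at which $h$ obstacles can protect the evader has order $1/h$ against one pursuer and order $1/\sqrt h$ against two. We do not determine the optimal constants.

## 1 Introduction

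Let $\Omega$ be a closed simple polygon. Let $H_1,\dots,H_h$ be open simple polygons, called *obstacles*, whose closures are pairwise disjoint and lie in the interior of $\Omega$. The *environment* is $P=\Omega\setminus\bigcup H_i$. We write $\ell_i$ for the perimeter of $H_i$, $d$ for shortest-path distance in $P$, and $|x-y|$ for Euclidean distance.

In the *lion and man game*, the pursuers place themselves in $P$, and then the evader $e$ does so. The two sides alternate turns, pursuers first. On a turn each player may travel a distance of at most 1, and everyone sees all positions. The pursuers win if one of them ever moves onto the evader.

The game descends from a problem of Rado [9]. One pursuer wins when there are no obstacles [8]. Three pursuers always win and are sometimes needed, as Bhadauria, Klein, Isler and Suri [7] proved in analogy with the theorem of Aigner and Fromme for planar graphs [2]. Beveridge and Cai [5] extended the upper bound to piecewise analytic domains.

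Ames, Beveridge, Carlson, Djang, Isler, Ragain and Savage [3] studied the cases in between. They showed that an environment with a single obstacle is one-pursuer-win exactly when the convex hull of that obstacle has perimeter at most 2. They asked what happens with more obstacles, and observed that a long alley between two of them already breaks their argument. They also showed that two pursuers win when the environment has a *leapfrog decomposition*. That condition concerns the arrangement of the obstacles and is unaffected by scaling.

So one obstacle is useless to the evader once it is short compared with a step. We ask how this effect adds up: *how do many small obstacles combine to protect the evader?* The answer depends on the number of pursuers.

**Theorem 1.1.** *If $\sum_i\ell_i\le 1/100$, then $P$ is one-pursuer-win.*

**Theorem 1.2 (Escort Theorem).** *There is an absolute constant $c>0$ such that two pursuers win in $P$ whenever $\sum_i\ell_i^2\le c$.*

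**Theorem 1.3.** *For all sufficiently large $h$, the following environments exist, each with a convex outer polygon.*

*(a) An environment with $h$ obstacles, each of perimeter $(4\pi+o(1))/h$, in which the evader beats one pursuer.*

*(b) An environment with at most $h$ obstacles, each of perimeter $O(1/\sqrt h)$, in which the evader beats two pursuers.*

Thus for $k=1,2$ and any $\alpha>k$, no positive upper bound on $\sum\ell_i^\alpha$ guarantees a win for $k$ pursuers. Let $\varepsilon_k(h)$ be the supremum of those $\varepsilon$ for which $k$ pursuers win in every environment with at most $h$ obstacles, each of perimeter at most $\varepsilon$. The three theorems determine its order.

**Corollary 1.4.** *As $h\to\infty$, we have $\varepsilon_1(h)=\Theta(1/h)$ and $\varepsilon_2(h)=\Theta(1/\sqrt h)$.*

The difficulty in Theorems 1.1 and 1.2 is that the constants do not depend on $\Omega$. In a large polygon, lion's strategy gains very little in each round, and a tiny detour can erase the gain. For one pursuer, we instead trim the polygon along short chords that miss the obstacles.

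For two pursuers, there may be no suitable unobstructed chords. However, most lines meet only a small total perimeter of obstacles. In our *escort strategy*, both pursuers defend a segment of such a line, one slightly ahead of the evader's projection and the other slightly behind. This formation tolerates small errors, and that tolerance also lets the pursuers advance the segment.

Several ingredients come from earlier work.

- Trimming combines the projections of [3, 7] with the dismantling idea of Nowakowski and Winkler [11].
- Lemma 2.2 establishes a bottleneck property in the sense of Manning [10]. Its proof is the length-area argument of Besicovitch [4], with each obstacle charged its squared size as in Schramm [12].
- Beveridge, Dudek, Frieze and Müller [6] use two cops flanking a third to patrol a path in a geometric graph. They also give a two-cop strategy in a square that tolerates errors, though the tolerance depends on the size of the square. Theorem 1.3(a) adapts their non-dismantlable polygon.
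- Theorem 1.3(b) builds on the thickened dodecahedron of [7] and of Abrahamsen, Holm, Rotenberg and Wulff-Nilsen [1]. We take from [1] the idea of making decisions shortly before each junction.

Section 2 adapts lion's strategy to regions of small area. Section 3 proves Theorem 1.1, and Section 4 proves Theorem 1.2. Section 5 constructs the environments of Theorem 1.3, and Section 6 lists open questions.

## 2 Lion's strategy in a small room

We regard each evader move as made along a shortest path. We say that he is *captured* if he ends a move within distance 1 of a pursuer.

It is convenient to extend $d$ to all of $\Omega$. Identify each closed obstacle with a round hemisphere of equator length $\ell_i$, preserving arc length on the boundary, and take the resulting path metric. Distances in $P$ do not change, because a hemisphere offers no shortcut between points of its equator. The extended metric is continuous, and $\overline{H_i}$ has diameter at most $\ell_i/2$. The players still remain in $P$. Distances refer to $d$ unless we call them Euclidean.

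A *crosscut* of a polygon is a polygonal arc with its ends on the boundary and all other points in the interior. It divides the polygon in two. A *chord* is a straight crosscut. Both may pass through obstacles.

**Definition 2.1.** Let $C\subseteq\Omega$ be a simple polygon. Its *doors* are the components of the closure of $\partial C\setminus\partial\Omega$. We call $C$ a *room* if every door is a crosscut of $\Omega$, or if $C$ lies in the interior of $\Omega$. A point outside $C$ is *beyond* the door that separates it from the interior of $C$.

Throughout this section, $C$ is a room whose doors have diameter at most $\eta$. Put
$$m=\operatorname{area}(C)+\tfrac14\sum_i\ell_i^2,\qquad R_0=2\eta+\sqrt{2m},\qquad R=R_0+\eta .$$
A polygonal path with both ends in $C$ must return through the same door whenever it leaves $C$. Replacing each excursion by an arc of that door gives a path in $C$, which we call its *trace*. The trace lies within distance $\eta$ of the original path.

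**Lemma 2.2 (Bottleneck Lemma).** *Let $\Pi$ be a shortest path in $P$ between $o,z\in C\cap P$, and let $w\in\Pi$. Every path $\Sigma$ in $C$ from $o$ to $z$ passes within distance $R_0$ of $w$.*

*Proof.* Let $r=d(w,\Sigma)$. We may assume $r>2\eta$. Define $\Phi=(f_1,f_2):\Omega\to\mathbb R^2$ by
$$f_1(q)=d(o,q)-d(o,w),\qquad f_2(q)=d(q,\Pi).$$
If $q'$ is a point of $\Pi$ nearest to $q$, then $d(q',w)=|f_1(q')|\le|f_1(q)|+f_2(q)$. Hence $d(q,w)\le|f_1(q)|+2f_2(q)$.

It follows that $\Phi(\Sigma)$ runs from the negative $x$-axis to the positive $x$-axis inside $\{y\ge0,\ |x|+2y\ge r\}$. The image of the trace of $\Pi$ joins the same two points inside $\{0\le y\le\eta\}$. Together these paths wind once around every point of the triangle
$$\Delta=\{y>\eta,\ |x|+2y<r\}.$$
They form the image of a loop in the disc $C$, so $\Delta\subseteq\Phi(C)$.

In the interior of $P$, both coordinates of $\Phi$ are locally 1-Lipschitz, so its Jacobian has absolute value at most 1 almost everywhere. The image of $\partial P$ has area zero. The image of $H_i$ lies in a square of side $\ell_i/2$. Therefore $(r-2\eta)^2/2=\operatorname{area}(\Delta)\le m$. ∎

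In lion's strategy [8], the pursuer stays on a shortest path from a fixed point to the evader. The lemma shows that he can find a new shortest path nearby, even when such paths are not unique.

**Lemma 2.3 (Room Lemma).** *Assume $R<1/4$. Suppose that it is the evader's turn, and that a pursuer stands at $o\in P\cap\partial C$ with $d(o,e)\ge1/2$. If $o$ lies on a door $D_0$, suppose also that the evader is not beyond $D_0$.*

*Then in finitely many rounds the pursuer can either capture the evader or **corner** him. This means reaching an evader turn at which the evader is beyond a door $D\ne D_0$, the pursuer is within distance $R$ of every point of $D$, and the two players are at least $1/2$ apart.*

*Proof.* We maintain three conditions at each evader turn:

- the pursuer is at a point $w\in\Pi$, where $\Pi$ is the part of a shortest $(o,e)$-path up to its last point $z$ in $C$;
- $d(w,e)\ge1/2$;
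- the evader is not beyond $D_0$.

They hold initially with $w=o$. If the evader is beyond a door that comes within $R_0$ of $w$, he is cornered. Suppose otherwise, and let him move along $\Sigma$ to $e'$ without being captured. Since $d(w,e)\ge1/2$ and $d(w,e')>1$, the path $\Sigma$ stays farther than $1/4$ from $w$. Every door that it meets is therefore farther than $R_0$ from $w$.

Choose a shortest $(o,e')$-path, and define $\Pi'$ and $z'$ from it as above. Let $\Sigma^+$ run from $z$ to $e$ along the old shortest path, then along $\Sigma$, and then back to $z'$ along the new shortest path. Its trace uses only points of $\Sigma$, doors met by $\Sigma$, and the door beyond which $e$ lies, if any. So this trace stays farther than $R_0$ from $w$.

The path $\Sigma$ cannot meet $D_0$. If it did, an initial part of this trace, followed by an arc of $D_0$, would join $z$ to $o$ in violation of Lemma 2.2. Thus $e'$ is not beyond $D_0$.

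Now apply Lemma 2.2 to the trace of $\Pi'$ followed by the reversed trace of $\Sigma^+$. The first of these must pass within $R_0$ of $w$, so $\Pi'$ has a point within $R$ of $w$. The pursuer moves to that point and advances along $\Pi'$ by $1/2-R$, stopping if he reaches $z'$. He travels at most $1/2$, so he remains more than $1/2$ from $e'$.

If he reaches $z'$, he stands on the door beyond which $e'$ lies, and the evader is cornered. Otherwise his distance from $o$ has grown by at least $1/2-2R>0$. This can happen only finitely often. ∎

## 3 Environments with small total perimeter

In this section we assume $\sum\ell_i\le1/100$ and set $\rho=1/70$. A segment is *short* if its Euclidean length is at most $2\sqrt2\rho$. It is *free* if it misses all the closed obstacles.

Suppose that a room lies in a Euclidean disc of radius $3\rho$, and that its doors are short free chords. Then
$$R\le6\sqrt2\rho+\sqrt{18\pi\rho^2+\tfrac12\cdot10^{-4}}<0.23,\tag{1}$$
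so the Room Lemma applies.

**Lemma 3.1 (Trimming Lemma).** *Let a short free chord $D$ cut $\Omega$ into polygons $E$ and $\Omega'$. Suppose that $E$ lies within Euclidean distance $3\rho$ of the midpoint of $D$. If $P'=P\cap\Omega'$ is one-pursuer-win, then so is $P$.*

*Proof.* Let $\pi:P\to P'$ fix $P'$ and send each point of $P\cap E$ to its Euclidean nearest point on $D$. This map does not increase the lengths of paths, so it is a projection in the sense of [3]. The pursuer plays his winning strategy in $P'$ against $\pi(e)$. When he reaches $o=\pi(e)$, either he has won or $e\in E\setminus D$ and $o\in D$.

If the evader's next move meets $D$ at a point $q$, then $d(o,q)=|o-q|\le|e-q|$, so he is captured. To survive, he must stay in $E$ and end more than 1 from $o$. The pursuer then stands still for one turn and applies the Room Lemma to $E$. Since $D$ is the only door, the outcome is capture. ∎

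We next show that there is always somewhere to trim. The boundary of a large polygon must turn, and blocking the short chords beneath that turning requires a definite amount of perimeter. We take the chords from a finite family of lines so that trimming terminates.

**Lemma 3.2 (Cap Lemma).** *There is a finite set $\mathcal L$ of lines, depending on $P$, with the following property. Let $Q\subseteq\Omega$ be a simple polygon whose boundary misses the closed obstacles. Let $D\subset\partial Q$ be a short segment or a point. If some point of $Q$ is at Euclidean distance more than $3\rho$ from the midpoint of $D$, then a line of $\mathcal L$ contains a short free chord of $Q$ disjoint from $D$.*

*Proof.* Choose coordinates so that the midpoint of $D$ is the origin and $(0,Y)\in Q$ with $Y>3\rho$. Let $F$ be the pointwise minimum of all affine functions with slope in $[-1,1]$ whose graphs lie weakly above $Q$. Then $F$ is concave and 1-Lipschitz, with slope $1$ to the left of $Q$ and slope $-1$ to its right. For $k\in\mathbb Z$, let
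$$t_k=F(k\rho)-\tfrac12\bigl(F((k-1)\rho)+F((k+1)\rho)\bigr)\ge0 .$$
The sum of these numbers telescopes to $\rho$. At most $N$ of them are nonzero, where $N$ depends only on the Euclidean diameter of $\Omega$. Keep only the even indices or only the odd indices, so that the retained $t_k$ sum to at least $\rho/2$.

Let $A_k$ be the affine function agreeing with $F$ at $(k\pm1)\rho$, and define the *cap*
$$Z_k=\{(x,y):A_k(x)<y\le F(x)\}.$$
It lies over the open interval $((k-1)\rho,(k+1)\rho)$, so the retained caps are disjoint. Each cap fits in a square of side $2\rho$, so every segment in it is short.

The Lipschitz bound gives $F-A_k\le\rho$ everywhere. For $(x,y)\in D$ we therefore have
$$y\le2\rho-|x|<Y-|x|-\rho\le F(x)-\rho\le A_k(x).$$
Consider a line $y=A_k(x)+u$ with $0<u<t_k$. It meets $Q$ only inside $Z_k$, and $D$ lies strictly below it. Some point of $Q$ lies strictly above it, since otherwise $F\le A_k+u$, which fails at $k\rho$.

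Call $u$ *blocked* if this line meets a closed obstacle contained in $Q$. For all but finitely many blocked $u$, the line meets obstacle boundaries at least twice inside $Z_k$. The function $y-A_k(x)$ is $\sqrt2$-Lipschitz. So the blocked values have measure at most $\sqrt2/2$ times the length of obstacle boundary in $Z_k$. Summing over the retained caps, the unblocked values have total measure at least
$$s_0=\frac1{140}-\frac1{100\sqrt2}>0 .$$
For each $k$, the blocked values form at most $h$ intervals. Hence some cap has an open interval of unblocked values of length at least $\tau=s_0/(N(h+1))$. The corresponding lines fill a strip of width at least $\tau/\sqrt2$.

The number $\tau$ does not depend on $Q$ or $D$. By compactness, we can choose a finite set $\mathcal L$ so that the signed Euclidean distance function of any line meeting $\Omega$ is within $\tau/10$, throughout $\Omega$, of that of a line in $\mathcal L$. Apply this to the middle line of our strip. The resulting line meets $Q$ only inside the strip, and has points of $Q$ strictly on both sides. It therefore contains the required chord. ∎

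*Proof of Theorem 1.1.* Call a chord *admissible* if it is short, free, and contained in a line of $\mathcal L$. Only finitely many polygons can be obtained from $\Omega$ by repeatedly cutting along admissible chords. We show, by induction on inclusion, that $P\cap Q$ is one-pursuer-win for each such polygon $Q$.

Fix $o\in\partial Q$. Suppose first that $Q$ lies within Euclidean distance $3\rho$ of $o$. In the environment $P\cap Q$, the polygon $Q$ is a room with no doors. The pursuer starts at $o$ and wins by (1) and the Room Lemma.

Otherwise the Cap Lemma gives an admissible chord of $Q$. Among all pieces cut from $Q$ by a single admissible chord, choose a piece $E$ that is minimal under inclusion, and let $D$ be its chord. Then $E$ lies within Euclidean distance $3\rho$ of the midpoint of $D$. If not, the Cap Lemma would give an admissible chord of $E$ disjoint from $D$. That would also be a chord of $Q$, and it would cut off a smaller piece.

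The Trimming Lemma, applied in $P\cap Q$, completes the induction. ∎

## 4 The escort strategy

Set $a=1/200$, and let $\delta>0$ be a sufficiently small absolute constant. We prove Theorem 1.2 with $c=\delta^2$. In particular, every $\ell_i$ is at most $\delta$. All implied constants in this section are absolute.

### 4.1 Light lines and barriers

Call a line *light* if the closed obstacles that it meets have total perimeter at most $\delta$. Among the parallel lines filling any strip of width $\delta$, the average of this total is at most
$$\frac1\delta\sum_i\ell_i\cdot\frac{\ell_i}2\le\frac\delta2 .$$
So at least half of these lines are light. If a segment $qq'\subseteq\Omega$ lies on a light line, then
$$d(q,q')\le|q-q'|+\delta/2.\tag{2}$$
To see this, follow the segment, and on meeting a closed obstacle pass directly to the last point of the segment in that obstacle.

Choose one horizontal light line in each strip $2j\delta\le y\le(2j+1)\delta$, and choose vertical light lines in the same way. We may arrange that no chosen line contains a vertex of $\Omega$, and that no two cross on $\partial\Omega$. This gives a grid with spacings between $\delta$ and $3\delta$. Its crossings are the *grid points*.

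Each horizontal grid chord, say at height $y_0$, has a *road*. This is a 1-Lipschitz map $g$ from its interval of $x$-coordinates into $P$ satisfying
$$d\bigl(g(\xi),(\xi,y_0)\bigr)\le2\delta .$$
To construct it, follow the chord from its left end $(\xi_0,y_0)$, making the jumps above along shorter boundary arcs. Let $g(\xi)$ be the point at arc length $\xi-\xi_0$. The detours add at most $\delta/2$ in total, and each skipped interval has length at most $\delta/2$. Together with (2), this gives the bound.

A *barrier* is a subsegment $\sigma=[\alpha,\beta]\times\{y_0\}$ of a horizontal grid chord whose ends are grid points. We allow $\alpha=\beta$. For $\xi\in[\alpha,\beta]$, let $V_\xi$ be the vertical chord of $\Omega$ through $(\xi,y_0)$. It separates $\Omega$ into a left side and a right side, named as they appear near $(\xi,y_0)$. The right sides shrink as $\xi$ increases. Define
$$\phi(q)=\alpha+\text{length of }\{\xi\in[\alpha,\beta]:q\text{ is on the right side of }V_\xi\}.$$
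Then $\phi=\xi$ on $V_\xi$. A path from $q$ to $q'$ meets $V_\xi$ for every $\xi$ strictly between $\phi(q)$ and $\phi(q')$. Hence $\phi$ is 1-Lipschitz on $P$. Since the obstacles are small, all $q,q'\in\Omega$ satisfy
$$|\phi(q)-\phi(q')|\le d(q,q')+O(\delta),\qquad|q-q'|\le d(q,q')+O(\delta).$$

### 4.2 Escorting the evader

The *targets* of the two pursuers are the road points
$$g\bigl(\max\{\alpha,\phi(e)-a\}\bigr)\quad\text{and}\quad g\bigl(\min\{\beta,\phi(e)+a\}\bigr).$$

**Definition 4.1.** At an evader turn, the pursuers are *in formation* on $\sigma$ if each is within $100\delta$ of his target and $d(e,\sigma)\ge2a$. They *hold* $\sigma$ if each is on his target and $d(e,\sigma)>3a$.

**Lemma 4.2 (Escort Lemma).** *Suppose that the pursuers are in formation on $\sigma$. The evader is captured unless his next move stays farther than $a/3$ from $\sigma$ and ends farther than $3a$ from $\sigma$.*

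*Proof.* Translate so that $y_0=0$ and $\phi(e)=0$. By (2), for every $(\xi,0)\in\sigma$, one pursuer $p$ satisfies
$$d\bigl(p,(\xi,0)\bigr)\le\max\{a,|\xi|-a\}+O(\delta).\tag{3}$$
Let the evader move along $\Sigma$ to $e'$. He is captured if a pursuer can reach some point of $\Sigma$ in no more distance than the evader uses to get there.

Suppose that after travelling a distance $t$, he is at a point $q$ within $a/3$ of $(\xi,0)\in\sigma$. Then $t\ge5a/3$ and $|\xi|\le t+a/3+O(\delta)$. By (3),
$$d(p,q)\le\max\{4a/3,\ t-a/3\}+O(\delta)\le t,$$
so he is captured.

Now suppose that $\Sigma$ avoids $\sigma$, but that $e'$ is within $3a$ of $(\xi,0)\in\sigma$. By symmetry we may take $\xi\ge0$. If $\xi\le1-3a$, then (3) gives $d(p,e')\le1-a+O(\delta)\le1$. So assume $\xi>1-3a$. We show that the leading pursuer can intercept $\Sigma$ along a shallow ramp.

Put $s_1=a/2$ and $s_2=1-7a$, so that $0<s_1<s_2<\phi(e')$. Let $q_2$ be the first point of $\Sigma$ on $V_{s_2}$, and let $q_1$ be the last earlier point on $V_{s_1}$. The barrier cuts the region between these chords into two polygons. The subpath from $q_1$ to $q_2$ lies in one of them, say the polygon $W$ on the upper side of $\sigma$. The evader travels at least $s_2$ to reach $q_2$, so $d(q_2,e')\le7a$. Hence $q_2$ has height at most $10a+O(\delta)<11a$.

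Choose a light line of slope $12a$ through a point $(a',0)$ with $|a'-a|=O(\delta)$. Follow it from $(a',0)$ into $W$ until it first meets $\partial W$. This ramp ends either on $\partial\Omega$, or on $V_{s_2}$ at height
$$12a(s_2-a')=12a(1-8a)+O(\delta)>11a.$$
In both cases it separates $q_1$ from $q_2$ in $W$. So $\Sigma$ meets it at some point $q\in P$, with $x$-coordinate $x$.

The evader travels at least $s_1+|q-q_1|\ge x$ to reach $q$, and in particular $x\le1$. The leading pursuer $p$ is within $O(\delta)$ of $(a',0)$. Applying (2) to the ramp gives
$$d(p,q)\le(x-a)\sqrt{1+144a^2}+O(\delta)\le x-a+72a^2+O(\delta)<x .$$
Again the evader is captured. ∎

An *elementary change* of a barrier is one of the following:

- adding or removing one grid edge at an end;
- shifting it vertically to the next horizontal grid line, provided that the swept rectangle lies in the interior of $\Omega$.

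**Lemma 4.3.** *Pursuers in formation on $\sigma$ can stay in formation and, in finitely many rounds, either capture the evader or hold $\sigma$. If they hold $\sigma$, then they are in formation on every barrier obtained from $\sigma$ by an elementary change.*

*Proof.* For each pursuer, form a tree by attaching a tail of length at most $100\delta$ to $[\alpha,\beta]$ at the parameter of his current target. Map the interval to the road, and the tail to a shortest path from the target to the pursuer. This map is 1-Lipschitz.

The target parameter moves by at most 1 in each round. The pursuer moves toward it in the tree as far as he can, so his lag never increases. He fails to reach it in a round only if it has moved by more than $1-100\delta$, and consecutive failures require moves in the same direction. Since the interval is bounded, he eventually reaches the target, and he can stay on it thereafter. By Lemma 4.2, we have $d(e,\sigma)>3a$ after every move that the evader survives.

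For the second claim, adding or removing an edge changes $\alpha,\beta$ and $\phi$ by at most $3\delta$. A shift leaves the chords $V_\xi$, and hence $\phi$, unchanged. By (2), applied along at most three grid segments, it moves each point of the barrier a distance of at most $11\delta$. In either case the targets move by at most $15\delta$, and $d(e,\sigma)$ drops by less than $a$. ∎

The pursuers can therefore perform any finite sequence of elementary changes while keeping the evader farther than $a/3$ from the current barrier. Errors do not accumulate, because they wait until they hold each barrier before changing it.

### 4.3 Crossing a block

A *cell* is a component of the intersection of $\Omega$ with a closed box of the grid. Each cell is a room of area at most $9\delta^2$. By (2), its doors have diameter at most $15\delta$. The Room Lemma thus applies to every cell, with $R<50\delta$.

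A *block* is a component of the union of all grid chords of $\Omega$. Fix a block $B$. For each cell $C$ with a door $D\subseteq B$, the set of points not beyond $D$ is called a *pocket* of $B$, with door $D$.

The part of the grid in this pocket, apart from $D$, is a compact set disjoint from $D$. Since $B$ is connected, it meets the pocket only in $D$. Thus the pockets are exactly the closures of the components of $\Omega\setminus B$. They cover $\Omega$, they meet one another only in their doors, and a path can enter or leave a pocket only through its door.

A door with no grid point is an entire chord and forms a block by itself. For any other block, let $\Gamma$ be the connected graph of its grid points and the grid edges between them. A *row* is the part of $\Gamma$ on one horizontal chord. A *rung* is a vertical edge of $\Gamma$, and two rows are adjacent if a rung joins them.

**Lemma 4.4.** *The adjacency graph of the rows is a tree. The rectangle spanned by the rungs between two adjacent rows lies in the interior of $\Omega$.*

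*Proof.* Since $\Omega$ is simply connected, the region enclosed by any cycle of $\Gamma$ lies in its interior. This proves the second statement.

Suppose that a simple cycle uses a rung between rows $I$ and $J$. Start at that rung and move horizontally through the boxes enclosed by the cycle. We next meet the cycle in another rung between $I$ and $J$. So no simple cycle uses exactly one such rung. Deleting these rungs therefore separates $I$ from $J$, which proves the first statement. ∎

**Lemma 4.5 (Block Lemma).** *Suppose that the pursuers stand together and have cornered the evader beyond a door $D$ of a cell $C$. Let $B$ be the block containing $D$. They can either capture him, or together reach the starting position of the Room Lemma in a cell $C'\ne C$, with the door $D_0$ of that lemma contained in $B$.*

*Proof.* First suppose that $B=D$ is a single chord without grid points. The evader's next move must stay farther than $1/4$ from the pursuers and end farther than 1 from them. They then step to an end of $D$, and we take $C'$ to be the cell on its other side.

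Otherwise choose a grid point $v_0\in D$. The pursuers are in formation on the barrier $\{v_0\}$. The evader's *anchors* are the grid points on the doors of the pockets containing him. Call him *shut in* if one of his anchors lies on the current barrier.

We record two facts about anchors. First, the anchors that occur along any stretch of his trajectory span a connected subgraph of $\Gamma$. This holds because the grid points of each door span a connected subgraph, and two doors of $B$ that meet share a grid point. Second, if he is not shut in, then he cannot acquire an anchor on the barrier by his own movement. To do so he would have to touch a door lying within $15\delta<a/3$ of the barrier.

For adjacent rows $I,J$, let $\Gamma_{IJ}$ be the component containing $J$ after the rungs between them are deleted. The pursuers run the following procedure, stopping as soon as the evader is shut in.

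> **Algorithm 1: Crossing a block**
>
> 1. Extend the barrier from $\{v_0\}$ to its whole row $I$.
> 2. Find the row $J$ adjacent to $I$ for which the anchors lie in $\Gamma_{IJ}$.
> 3. Shrink the barrier to the smallest one meeting every rung between $I$ and $J$.
> 4. Shift the barrier to $J$, and extend it to all of $J$.
> 5. Replace $I$ by $J$ and return to step 2.

By Lemma 4.4 and the first fact, step 2 is well defined and the other steps consist of elementary changes. Throughout steps 3 and 4, the barrier contains an end of every rung between $I$ and $J$. The two facts then keep the anchors in $\Gamma_{IJ}$. So the procedure never backtracks in the finite tree of rows, and it must stop.

The evader never enters the pocket containing $C$, in which $v_0$ would be an anchor. Indeed, the barrier contains $v_0$ during step 1, and afterward the anchors lie in a set $\Gamma_{IJ}$ that excludes $v_0$.

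When the procedure stops, he is in the pocket of a cell $C'\ne C$ whose door $D'$ contains a grid point $v$ of the barrier. The pursuers shrink the barrier to $\{v\}$ and hold it. Meanwhile he cannot reach $D'$. After his next move he is more than 1 from them, and they step a distance $O(\delta)$ to a point of $D'\cap P$. Such a point exists because $D'$ either ends on $\partial\Omega$ or is the boundary of a box, which is too large to lie in one obstacle. This is the required position. ∎

*Proof of Theorem 1.2.* Both pursuers start at a point of $\partial\Omega$ off the grid. Moving together, they apply the Room Lemma in its cell, and either capture or corner the evader. They then alternate the Block Lemma and the Room Lemma.

When the evader is cornered beyond a door, call the set of points beyond that door his *territory*. The Block Lemma leads to a cell $C'$ whose pocket lies in the closure of this territory. If the Room Lemma then corners him again, his new territory lies in that pocket and excludes $C'$. So the number of cells in his territory decreases each time, and he is eventually captured. ∎

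## 5 Examples of evader-win environments

### 5.1 A ring of thin triangles

*Proof of Theorem 1.3(a).* Let $x_1,\dots,x_h$ be the vertices of a regular polygon with unit sides, indexed cyclically, and put $\theta=\pi/h$. For each $k$, choose coordinates with $x_k=(0,0)$ and $x_{k\pm1}=(\pm\cos\theta,\sin\theta)$. Define
$$H_k=\{(x,y):|x|<y\tan\theta,\ y<2\theta\}.$$
This triangle has perimeter $4\theta(\sec\theta+\tan\theta)=(4\pi+o(1))/h$. For large $h$, these open triangles have disjoint closures and miss the sides of the regular polygon. Let $\Omega$ be a square containing everything in its interior.

A point $(x,y)$ within Euclidean distance 1 of both $x_{k-1}$ and $x_{k+1}$ satisfies
$$x^2+y^2+2|x|\cos\theta\le2y\sin\theta .$$
Every such point other than $x_k$ lies in $H_k$.

For large $h$ the circumradius exceeds 1, so the evader can start at a vertex more than 1 from the pursuer. Suppose that he stands at such a vertex $x_k$. The pursuer moves to a point of $P$ other than $x_k$, which is therefore more than 1 from one of $x_{k\pm1}$. The evader moves to that vertex, and repeats this forever. ∎

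### 5.2 A dodecahedron with cracked faces

We break the faces of a thickened dodecahedron into small obstacles. The cracks between them are so winding that the pursuers gain nothing by using them.

*Proof of Theorem 1.3(b).* **The environment.** Let $G$ be a plane polygonal drawing of the dodecahedron graph, which is cubic and has girth 5. Using zigzags, give every edge length 20 and a bend at distance 1 from each end. For an edge $f$ at a vertex $v$, denote this bend near $v$ by $v_f$. Fix $K\ge1$ such that the path metric of $G$ satisfies $d_G(q,q')\le K|q-q'|$.

Enclose $G$ in a square, with a margin of at least 1. Divide the square into $n^2$ nearly equal boxes by lines in general position with respect to $G$, and subdivide these lines at all crossings. Replace each resulting piece by a nearby zigzag with the same ends and $100K$ times the length, creating no new crossings. Let $G_n$ be the union of $G$, the zigzags and the boundary of the square.

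For large $n$, this graph is connected and has $O(n^2)$ bounded faces, each with boundary length $O(1/n)$. A path from $G$ of length less than 100 cannot reach the boundary of the square. Hence:

> $(*)$ A simple path in $G_n$ of length less than 100 that meets $G$ only at its ends $q,q'$ has length at least $100\,d_G(q,q')$.

Obtain $P$ by thickening $G_n$ into corridors of width $\omega$ with mitred corners, where $\omega$ is sufficiently small in terms of $n$. The outer polygon is a square. There are $O(n^2)$ obstacles with disjoint closures, each of perimeter $O(1/n)$. Taking $n$ of order $\sqrt h$ gives the required bounds.

Associate with each point of $P$ a nearest point of $G_n$. A shortest path in $P$ follows a simple path in $G_n$ between the associated points, which we call its *route*. As $\omega\to0$, the route's length is within $o(1)$ of both the length of the path and the distance between its ends in $G_n$. We also write $v_f$ for the inner corner of the corridor at the bend $v_f$. For small $\omega$, two facts hold.

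1. A route of length less than 50 that ends on $G$ stays in $G$ once it reaches $G$. Indeed, there are finitely many possible excursions, and by $(*)$ each is strictly longer than a path in $G$ with the same ends.
2. If the route of a shortest path passes through the bend $v_f$, and both ends are at least 1 away, then the path passes through the corner $v_f$. This is because the path is taut in a narrow bent corridor.

**The strategy.** We let the evader run continuously at unit speed, keeping a distance of at least 2 from both pursuers. This suffices for the turn-based game. On each turn he knows the moves that the pursuers have just made, and he can treat them as simultaneous with his own.

Call a position *safe at $v$* if the evader is at one of the three corners $v_f$ and
$$d(p,y)\ge d(e,y)+2$$
for each pursuer $p$ and each of these three corners $y$. Corners at different vertices are more than 17 apart. So the evader can start safely at a vertex whose corners are all at least 5 from both pursuers.

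For an edge $f=vz$, a *run along $f$* follows shortest paths from $e$ to $v_f$ and on to $z_f$. Its length is $s=d(e,v_f)+d(v_f,z_f)$. Say that $p$ *blocks* $f$ if some corner $y$ at $z$ satisfies
$$d(p,y)<s+d(z_f,y)+2.\tag{4}$$
If neither pursuer blocks $f$, the run ends in a safe position at $z$. Taking $y=z_f$ shows that the evader also stays at least 2 from both pursuers during the run. Since $v$ has three edges, it remains to show that each pursuer blocks at most one.

Suppose that (4) holds. By facts 1 and 2, we have $d(v_f,y)=d(v_f,z_f)+d(z_f,y)$. Safety then shows that a shortest $(p,y)$-path cannot pass through $v_f$. So its route avoids the bend $v_f$. By (4), the route has length less than 25. Let $q$ be its first point on $G$. By fact 1, there is a walk in $G$ from $q$ to $z$ that avoids $v_f$ and has length less than 26.

Suppose that $p$ also blocks another edge $f'=vz'$, and define $q'$ in the same way. Applying $(*)$ to the initial parts of the two routes gives $d_G(q,q')<1/2$. We obtain a walk
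$$z\to q\to q'\to z'$$
in $G$ of length less than 53. Since $G$ has girth 5, every walk from $z$ to $z'$ of length less than 60 traverses both $f$ and $f'$.

The first part of our walk avoids $v_f$, and it is too short to reach $v_{f'}$ in any other way. The last part likewise misses both bends. So the middle part, of length less than $1/2$, contains both $v_f$ and $v_{f'}$. These points are 2 apart, a contradiction. ∎

## 6 Conclusion

Small obstacles combine through the sum of their perimeters against one pursuer, and through the sum of their squared perimeters against two. We have shown that these exponents are optimal, but we have not determined the constants.

The most appealing remaining question is the best constant in Theorem 1.1. It is at least $1/100$, and the single-obstacle theorem of [3] shows that it is at most 2. Is it exactly 2? Equivalently, does dividing a given amount of perimeter among several obstacles never help the evader against one pursuer?

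One can also ask whether $h\,\varepsilon_1(h)$ and $\sqrt h\,\varepsilon_2(h)$ converge, and how quickly the escort strategy can be made to capture.
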